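# A short proof of the quadratic time bound for lot-sizing with inventory bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Önal, van den Heuvel and Liu (2012) use convex envelopes to solve the lot-sizing problem with lower and upper inventory bounds, nonnegative setup costs and linear variable costs in $\mathcal O(n^2)$ time. We give a short, self-contained proof of this bound. The chronological order of production need not be enforced, and without it the problem is solved by a single two-term recursion in $\mathcal O(n)$ memory. Separately, we show that standard geometric tools evaluate the same recursion in $\mathcal O(n\log^2 n)$ time.

## 1 Introduction and problem description

The economic lot-sizing problem with inventory bounds (ELSB) asks for a cheapest way to meet the demands of $n$ periods while keeping each period's stock in a prescribed interval. Love (1973) gave an $\mathcal O(n^3)$ algorithm. Quadratic algorithms for the problem or its extensions are due to Toczylowski (1995), Wolsey (2006), Atamtürk and Küçükyavuz (2008), and Hwang and van den Heuvel (2012). Önal et al. (2012) found an error in the quadratic algorithm of Liu (2008), and their main positive result is a repair that solves the ELSB in $\mathcal O(n^2)$ time.

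We prove this bound in Sections 2.1 and 2.2 without using any earlier result. The closest proof is that of Wolsey (2006), whose division of the demand we adopt. Our simplification is to let the pieces be produced in any order and to charge a setup whenever the production period changes. Section 2.3 compares the proofs. Section 2.4 proves the monotonicity property that Önal et al. state as their Theorem 1, although our algorithm does not need it. Section 3 gives the faster implementation.

We use the formulation of Liu (2008). Period $i$ has demand $d_i$, setup cost $K_i\ge0$, unit production cost $p_i$, unit holding cost $h_i$, and bounds $I_i^L\le I_i\le I_i^U$ on its closing inventory, with $I_0=I_n=0$. Write $d_{i,j}=\sum_{t=i}^j d_t$ and $D=d_{1,n}$. The amount still to be produced after period $i$ is $x_i=d_{i+1,n}-I_i$, and its bounds are $L_i=d_{i+1,n}-I_i^U$ and $U_i=d_{i+1,n}-I_i^L$. With $c_i=p_i+\sum_{t=i}^n h_t$, the ELSB is, up to a constant in the objective,

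$$
\begin{aligned}
\min\quad&\sum_{t=1}^n\bigl(c_ty_t+K_t\delta(y_t)\bigr)\\
\text{s.t.}\quad&y_t=x_{t-1}-x_t\ge0,\quad L_t\le x_t\le U_t\qquad(t=1,\dots,n),\\
&x_0=D,\quad x_n=0.
\end{aligned}
$$

Here $\delta(0)=0$ and $\delta(y)=1$ for $y>0$. A feasible solution is called a *plan*. The data are real, the $c_t$ may have either sign, and running times count arithmetic operations and comparisons.

As usual, we first tighten the bounds. Regard $x_0=D$ and $x_n=0$ as lower and upper bounds too. Since $x$ is nonincreasing, we may replace $L_i$ by $\max_{j\ge i}L_j$ and $U_i$ by $\min_{j\le i}U_j$, which takes $\mathcal O(n)$ time. If now $L_i>U_i$ for some $i$, there is no plan. Otherwise $x=L$ is a plan, and

$$
D=L_0\ge\dots\ge L_n=0,\qquad D=U_0\ge\dots\ge U_n=0. \tag{1}
$$

We assume the latter case from now on.

## 2 The $\mathcal O(n^2)$ algorithm

### 2.1 Reformulation as a labeling problem

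Let $0=v_0<\dots<v_N=D$ be the distinct values in (1), so that $N<2n$. Call $B_k=[v_{k-1},v_k]$ a *block*, and $W_t=[L_t,U_{t-1}]$ the *window* of period $t$. We write $|\cdot|$ for length.

A *labeling* assigns to each block $B_k$ a period $t_k$ with $B_k\subseteq W_{t_k}$. Its cost is $\sum_k c_{t_k}|B_k|$, plus $K_t$ for every maximal run of consecutive blocks with the same label $t$. No constraint links the labels of different blocks.

**Lemma 1.** *(a) Every labeling yields a plan of no greater cost, in which $y_t$ is the total length of the blocks labeled $t$. (b) Every plan yields a labeling of no greater cost.*

*Proof.* (a) Let $x_i$ be the total length of the blocks with a label greater than $i$. By (1), these blocks lie in $[0,U_i]$, so $x_i\le U_i$. The other blocks lie in $[L_i,D]$, so $D-x_i\le D-L_i$. Hence $x$ is a plan. It has the same variable cost as the labeling, and the labeling pays each of its setups at least once.

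(b) Put $P_t=[x_t,x_{t-1}]\subseteq W_t$. The intervals $P_n,\dots,P_1$ tile $[0,D]$ from left to right. Among the periods with $|P_t\cap B_k|>0$, let $t_k$ be one with the smallest $c_t$. The window $W_{t_k}$ meets the interior of $B_k$ and has no endpoint there, so it contains $B_k$. Every label is a production period, and the order of the tiling gives $t_1\ge\dots\ge t_N$. Thus the labeling pays only setups of the plan, each at most once. Finally,

$$
\sum_k c_{t_k}|B_k|\le\sum_k\sum_t c_t|P_t\cap B_k|=\sum_t c_ty_t.\qquad\square
$$

### 2.2 Dynamic programming algorithm

By Lemma 1, a cheapest labeling yields an optimal plan. It remains to find one.

**Theorem 1.** *The ELSB with nonnegative setup costs can be solved in $\mathcal O(n^2)$ time.*

*Proof.* Put $a_k(t)=c_t|B_k|$ if $B_k\subseteq W_t$, and $a_k(t)=\infty$ otherwise. Let $f_k(t)$ be the least cost of labeling the first $k$ blocks with $t_k=t$, and let $F_k=\min_t f_k(t)$ for $k\ge1$. Block $k$ either continues a run or starts one. Hence, with $F_0=0$ and $f_0(t)=\infty$,

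$$
f_k(t)=a_k(t)+\min\{f_{k-1}(t),\;F_{k-1}+K_t\}. \tag{2}
$$

The second term need not exclude $t_{k-1}=t$, because $K_t\ge0$. For each of the $N<2n$ blocks, computing all $f_k(t)$ and their minimum takes $\mathcal O(n)$ time. Backtracking from $F_N$ gives a cheapest labeling, and Lemma 1 turns it into an optimal plan. $\square$

Algorithm 1 evaluates (2) in $\mathcal O(n)$ memory. The variable $s(t)$ records the number of blocks before the current run of label $t$.

**Algorithm 1** Computing an optimal plan

```
1: F_0 := 0; f(t) := ∞ and y_t := 0 for all t
2: for k = 1 to N do
3:     for t = 1 to n do
4:         if F_{k-1} + K_t < f(t) then { f(t) := F_{k-1} + K_t; s(t) := k − 1 }
5:         f(t) := f(t) + a_k(t)
6:     choose t minimizing f(t); F_k := f(t); last(k) := (t, s(t))
7: k := N
8: while k > 0 do { (t, j) := last(k); y_t := y_t + v_k − v_j; k := j }
```

**Example 1.** Take the instance on which Önal et al. (2012) show that Liu's quadratic algorithm fails. It has $K=(0,0,3,0)$, $c=(0,2,0,0)$, $L=(8,3,1,1,0)$ and $U=(8,6,4,2,0)$. Table 1 lists the values $f_k(t)$. The bold entries give the labeling $(4,4,2,1,1,1)$, and hence the optimal plan $y=(5,1,0,2)$ of cost 2.

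| $t$ | $W_t$ | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,6]$ | $[6,8]$ |
|---|---|---|---|---|---|---|---|
| 1 | $[3,8]$ | ∞ | ∞ | ∞ | **2** | **2** | **2** |
| 2 | $[1,6]$ | ∞ | 2 | **2** | 4 | 6 | ∞ |
| 3 | $[1,4]$ | ∞ | 3 | 3 | 3 | ∞ | ∞ |
| 4 | $[0,2]$ | **0** | **0** | ∞ | ∞ | ∞ | ∞ |

Table 1: Recursion (2), with one column for each block

### 2.3 Relation to the earlier proofs

Önal et al. (2012) start from a characterization of the extreme points and derive two coupled recursions that take cubic time. They reach quadratic time through a family of convex envelopes, a monotonicity theorem and an amortized analysis. None of these steps occurs above.

A more elementary route is dynamic programming over cumulative production levels. Mehiri et al. (2026) use it for production bounds, and Papadopoulos (2026) for inventory bounds with quantity discounts and no setup costs. Adapted to the ELSB, it needs a vertex argument to restrict the levels, a cubic recursion, and a rearrangement into running minima. In our proof, choosing the cheapest supplier of each block replaces the vertex argument, and (2) is quadratic as it stands.

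Wolsey (2006) relates inventory bounds to ordered production time windows; see also van den Heuvel and Wagelmans (2007). His orders correspond to our blocks. The equivalence of the two models, and the fact that orders can be produced unsplit and in sequence, are the ideas behind Lemma 1, and we do not claim them. His dynamic program enforces the sequence, so it couples two tables: one for producing an order *in* period $t$, and one for producing it *by* period $t$.

Our observation is that the sequence matters only inside the proof of Lemma 1(b). A labeling that ignores it still gives a plan, and can only overpay for setups. The second table therefore collapses to the numbers $F_k$, the chronological constraint disappears, and one record per block recovers the plan. The saving over Wolsey's proof is smaller than that over the envelope method. What remains is the standard recursion of Viterbi (1967). Similar recursions over consecutive clients are familiar from facility location on a line (see Hassin and Tamir, 1991).

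### 2.4 The destination periods of Önal et al. (2012)

The monotonicity theorem of Önal et al. can also be proved without geometry. Let $e(i)=\max\{j:U_j\ge L_i\}$. Then $e(i)\ge i$, and $e$ is nondecreasing by (1). Fix a production period $m$ and put $g(j)=G_j(U_j)-c_mU_j$, where $G_j(U_j)$ is the optimal cost after period $j$ given $x_j=U_j$.

For $i\le m\le e(i)+1$, the *destination period* $\tau(i,m)$ minimizes $g(j)$ over $e(i)<j\le e(m)$. We break ties by the smallest index, and set $\tau(i,m)=e(m)$ if the range is empty.

**Proposition 1.** *If $i<m\le e(i)+1$, then $\tau(i,m)\le\tau(i+1,m)$.*

*Proof.* Call $j\in\{m,\dots,e(m)\}$ a *record* if $g(j)\le g(\ell)$ whenever $j<\ell\le e(m)$. The first minimizer in a final segment of this range is a record, and no earlier index of the segment is one. So $\tau(i,m)$ is the first record at or after $\min\{e(i)+1,e(m)\}$. This threshold is nondecreasing in $i$, and the records do not depend on $i$. $\square$

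For fixed $m$, one backward scan finds the records and all $\tau(i,m)$ in $\mathcal O(n)$ time. The envelopes can thus be removed from the algorithm of Önal et al. as well.

## 3 An $\mathcal O(n\log^2n)$ implementation

Dropping the order has a further consequence, on which nothing in Section 2 depends. Unrolling (2) gives a recursion in the $F_k$ alone:

$$
F_k=\min\{F_j+K_t+c_t(v_k-v_j):\ 0\le j<k,\ 1\le t\le n,\ [v_j,v_k]\subseteq W_t\}. \tag{3}
$$

All $F_k$ are finite, since a labeling exists by Lemma 1(b). We evaluate (3) with two published tools.

- **(A)** A set of $\mathcal O(n)$ affine functions of one variable can be maintained under insertions, deletions, and queries for a function of least value at a given point, in amortized $\mathcal O(\log n)$ time per operation. This is the dual form of the dynamic convex hull of Brodal and Jacob (2002).
- **(B)** If an $\alpha\times\beta$ matrix satisfies $M_{kj}+M_{k'j'}\ge M_{kj'}+M_{k'j}$ for all $k<k'$ and $j<j'$, its row minima can be located with $\mathcal O(\alpha+\beta)$ operations and entry evaluations. This is the algorithm of Aggarwal et al. (1987), applied with the columns reversed.

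**Theorem 2.** *The ELSB with nonnegative setup costs can be solved in $\mathcal O(n\log^2n)$ time.*

*Proof.* Start with $F_0=0$ and tentative values $F_k=\infty$ for $k>0$, and process the index range $[0,N]$ recursively. A single index needs no work. For a range $[p,q]$ with $p<q$, put $r=\lfloor(p+q)/2\rfloor$. First process $[p,r]$, then update the tentative values with all terms of (3) having $p\le j\le r<k\le q$, and then process $[r+1,q]$. Every pair $j<k$ is treated once, at a time when $F_j$ is final.

Call a period *local* for $[p,q]$ if its window has an endpoint in $[v_p,v_q]$. Call it *spanning* if it is not local and its window contains $[v_p,v_q]$. All other windows miss this interval. Let $\lambda$ be the number of local periods. We show that the work for $[p,q]$, apart from the recursive calls, is $\mathcal O((q-p+\lambda)\log n)$.

*Spanning periods.* Keep their functions $y\mapsto K_t+c_ty$ in one structure (A), which is empty for $[0,N]$. A period spanning $[p,q]$ spans both halves, and any other period spanning a half is local for $[p,q]$. Entering or leaving a half therefore takes at most $\lambda$ updates. These updates, and the local periods of each half, are found by scanning the local periods of $[p,q]$.

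If the structure is nonempty, its pointwise minimum $\varphi$ is concave. The required values are the row minima of $M_{kj}=F_j+\varphi(v_k-v_j)$, for $p\le j\le r<k\le q$. For $k<k'$ and $j<j'$, the numbers $v_k-v_j$ and $v_{k'}-v_{j'}$ lie between $v_k-v_{j'}$ and $v_{k'}-v_j$, and the two pairs have the same sum. By concavity, (B) applies, and each entry takes one query.

*Local periods.* Only those with $[v_r,v_{r+1}]\subseteq W_t$ contribute. For each of them we compute

$$
\mu_t=\min\{F_j-c_tv_j:\ p\le j\le r,\ v_j\ge L_t\}.
$$

To do so, take these periods by decreasing $L_t$, insert each function $z\mapsto F_j-v_jz$ into a fresh structure (A) once $v_j\ge L_t$, and query at $c_t$. Next, for $k=q,\dots,r+1$, insert each function $z\mapsto K_t+\mu_t+c_tz$ into another fresh structure once $v_k\le U_{t-1}$. If this structure is nonempty, a query at $v_k$ gives the best local term for $F_k$. Both passes, including sorting, meet the claimed bound.

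The ranges at one depth are disjoint, so each period is local for at most two of them. Each of the $\mathcal O(\log n)$ depths therefore takes $\mathcal O(n\log n)$ time. Storing a minimizing pair $(j,t)$ for each $k$ recovers the plan as in Algorithm 1. $\square$

We claim no priority for a subquadratic bound. The 2010 report version of Hwang and van den Heuvel (2012) announces $\mathcal O(n\log n)$ time for fixed-charge costs in a model with backlogging. The abstract of the journal version lists only $\mathcal O(n^2)$ for concave costs and $\mathcal O(n)$ for non-speculative costs.
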